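\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\tO}{\tilde O}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bze}{{\boldsymbol\zeta}}
\newcommand{\bDe}{{\boldsymbol\Delta}}
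\newcommand{\cB}{{\mathcal B}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cW}{{\mathcal W}}

\begin{document}
\title{Sensing Matrix Perturbation Can Polynomially Reduce the Number of Sign Measurements Needed for Worst-Case Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a vector $\bw\in\mathbb R^p$ from $N$ noisy sign measurements, when the sensing matrix carries an unobserved Gaussian perturbation and both noise variances are known. The nominal matrix is a fixed, typical realization of the Gaussian ensemble, and the criterion is the worst-case mean square error (MSE) over $R\le\|\bw\|\le2R$. Let $\nu$ be the additive noise level divided by $R$, and let $N/p$ and $1/\nu$ grow as powers of $p$. We show that, up to factors $p^{o(1)}$, consistent estimation takes $p/\nu$ measurements without perturbation and only $p+p^{3/4}/\nu$ measurements with the best perturbation. Between these two sample sizes the best strength is about $p/N$. When the total relative noise level lies between $pN^{\eta-1}$ and $1$ for a fixed $\eta>0$, and the Cram\'er-Rao lower bound (CRLB) is $o(R^2)$, the minimax MSE is asymptotically equal to the worst-case CRLB. A polynomial-time estimator based on recursive bias correction attains it. For $N\le p/\nu$, it does so even though the maximum likelihood estimator exists with vanishing probability.
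\end{abstract}

\section{Introduction}
Suppose that a deterministic vector $\bw\in\mathbb R^p$ is observed through
\begin{align}\label{model}
{\mathbf y}={\rm sign}\left((\bH+{\mathbf E})\T\bw+{\mathbf n}\right).
\end{align}
The matrix $\bH=[\bh_1,\cdots,\bh_N]\in\mathbb R^{p\times N}$ is fixed and known. The perturbation $\mathbf E$ and the noise $\mathbf n$ are independent and unobserved, with \emph{i.i.d.} entries ${\mathcal N}(0,\sigma_e^2)$ and ${\mathcal N}(0,\sigma_n^2)$. Both $\sigma_e\ge0$ and $\sigma_n>0$ are known.

Zhu, Wang and Gu \cite{ZWG} derived the Cram\'er-Rao lower bound (CRLB) for (\ref{model}) and reduced maximum likelihood (ML) estimation to a convex program. They also found, for a scalar parameter and $\bH=[1,\cdots,1]$, that a little perturbation can lower the CRLB. This leaves a basic question. For a vector parameter and a generic matrix, when does perturbation improve the best achievable error, and by how much?

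\subsection{Problem Background}
Noiseless signs do not depend on $\|\bw\|$. The magnitude can be learned only from measurements that are close enough to zero for the noise to flip them. Perturbation creates more such measurements. However, it scales with $\bw$, so it carries no reference for the magnitude, and it masks the additive noise, which does.

The CRLB alone cannot settle this tradeoff, because it need not be attainable when $p$ is large. Under strong perturbation, the additive noise is a small fraction of the total noise and is recovered by subtraction. A small relative bias in the estimated total noise level then ruins the estimate of $\|\bw\|$. The ML estimator has such a bias.

\subsection{Main Contribution}
Let $\cW=\{\bw: R\le\|\bw\|\le2R\}$. For the given matrix $\bH$, define the normalized minimax mean square error (MSE)
\begin{align}\label{risk}
\cR(\sigma_e)=\inf_{\hat\bw}\sup_{\bw\in\cW}\frac{\E_{\mathbf y}\|\hat\bw-\bw\|^2}{R^2},
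\end{align}
where biased estimators are allowed. Put
\begin{align}\label{params}
\nu=\frac{\sigma_n}{R},\qquad \sigma=\sqrt{\sigma_e^2+\nu^2},\qquad m=N\sigma,\qquad \rho=\frac{p\sigma}{N}+\frac{\sigma^3}{N\nu^4}.
\end{align}
For $\sigma\le1$, $m$ is the order of the number of measurements that the noise can flip. Our results for typical Gaussian matrices, with $N\ge p\gg\log N$, are as follows.

First, we determine the minimax MSE on both sides of a transition at $m\approx p$ (Theorem \ref{thm:minimax}). If $m\le cp/\log N$, then $\cR\ge1/4-o(1)$. If $m\ge pN^\eta$ for a fixed $\eta>0$, $\sigma\le1$ and $\rho\to0$, then $\cR$ is of order $\rho$, and we find its exact asymptotic constant.

Second, we determine the value of perturbation when $N/p$ and $1/\nu$ are powers of $p$ (Corollary \ref{cor}). If
\[
p+p^{3/4}/\nu\ll N\ll p/\nu
\]
with polynomial gaps, no estimator is uniformly consistent without perturbation, while a perturbation slightly stronger than $p/N$ drives $\cR$ to zero. Below this range no perturbation gives consistency. Above it perturbation brings no asymptotic gain. The saving in measurements is thus $\min\{1/\nu,p^{1/4}\}$, up to $p^{o(1)}$.

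Third, we construct the estimator that realizes this gain (Theorem \ref{thm:eff}). This is the main technical step. It attains the CRLB under the above conditions on $m$, $\sigma$ and $\rho$, uniformly in $\bw$, for every deterministic matrix satisfying three regularity conditions. The ML estimator cannot take its place, as a sharp threshold for its existence shows (Theorem \ref{thm:ml}).

\subsection{Related Work}
Noise benefits in one-bit estimation are classical for a scalar parameter. The worst-case CRLB is optimized over the dither level in \cite{PWO}, and the choice of dither is studied further in \cite{DK,BG}. Optimizing the worst-case CRLB in model (\ref{model}) is suggested in \cite{ZWG}. Magnitudes can also be recovered from known thresholds \cite{KSW}, which (\ref{model}) does not provide.

For logistic regression with Gaussian design, the existence and the inflation of the ML estimator are characterized in \cite{CS,SC} when $N/p$ is constant. Finite-sample rates for logistic and probit models appear in \cite{KvdG,HM,CLM}. The closest work is that of Chen and Mazumdar \cite{CM}. For the unperturbed logistic model with $N\gtrsim p/\nu$, they obtain the minimax rate up to constants. They debias the norm with inner products of independent terms, as in \cite{KV}, and we use this device in our last step. Their risk is averaged over the design, and their debiasing relies on its Gaussian law. In (\ref{risk}) the matrix is fixed before $\bw$ is chosen, so such averaging is unavailable.

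Classical theory for a scalar function of an ML or M-estimator needs a sample size of about $p^2$ \cite{Portnoy,HS}. The jackknife reduces this to about $p^{3/2}$ \cite{Lin}. Taylor expansions whose factors come from independent subsamples are a known tool for smooth functionals \cite{Nem,KL}, and we borrow this idea. Our measurements are not identically distributed, and an error that is small in norm may still be large on individual columns of $\bH$. We therefore use a clipped scalar expansion inside the score equation and show that iterating it contracts the bias.
\vspace{1em}

\leftline{\textbf{Notation}}
The Euclidean and operator norms are $\|\cdot\|$, and $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. The matrix $\bH_I$ consists of the columns indexed by $I$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $L=\log N$. A Gaussian matrix has \emph{i.i.d.} ${\mathcal N}(0,1)$ entries. We assume $2\le p\le N$. Limits are taken as $N\to\infty$, and $p,\sigma_e,\sigma_n,R$ may depend on $N$. Positive constants $c,C$ depend at most on the fixed numbers $\eta$ and $C_0$ below and on the order of a moment. We write $A\asymp B$ if $cB\le A\le CB$, and $A=\tO(B)$ if $\|A\|\le CL^CB$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$.

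Section 2 recalls the CRLB, and Section 3 constructs the estimator. Section 4 gives the minimax MSE and the best perturbation. Section 5 treats the ML estimator and the scope of the results, and Section 6 concludes. The longer proofs are in the appendices.

\section{Cram\'er-Rao Lower Bound}
For $\bw\in\cW$, let $r=\|\bw\|$, $\bu=\bw/r$, $\bP={\mathbf I}-\bu\bu\T$, and
\[
s=s(r)=\sqrt{\sigma_e^2+\sigma_n^2/r^2},\qquad \gamma=\frac{\sigma_e^2r^2}{\sigma_n^2},\qquad \bv=\frac{\bu}{s}.
\]
Then $\sigma/2\le s\le\sigma$ and $1+\gamma=r^2s^2/\sigma_n^2\asymp\sigma^2/\nu^2$. As observed in \cite{ZWG}, the bits $Y_i=(1+y_i)/2$ are independent with means $\Phi(\bh_i\T\bv)$. The Fisher information matrix for $\bv$ is
\[
\bF(\bv)=\sum_{i=1}^N\lambda(\bh_i\T\bv)\bh_i\bh_i\T,\qquad \lambda(t)=\frac{\phi(t)^2}{\Phi(t)\Phi(-t)}.
\]
We write $\bF_\cB(\bv)$ for the sum over $i\in\cB$. The function $\lambda$ is Lipschitz, and $\lambda(t)\le C{\rm e}^{-t^2/4}$.

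Let ${\mathbf J}(\bw)$ be the information matrix for $\bw$. Since $\partial\bw/\partial\bv=rs({\mathbf I}+\gamma\bu\bu\T)$, the bound of \cite{ZWG} reads
\begin{align}\label{crlb}
{\rm CRLB}(\bw)=\tr\,{\mathbf J}^{-1}=r^2s^2\left[\tr(\bP\bF^{-1})+(1+\gamma)^2\,\bu\T\bF^{-1}\bu\right].
\end{align}
The mean of $\bF(\bv)$ over Gaussian matrices is
\[
\bar\bF(\bv)=N\left[sA_0(s)\bP+s^3A_2(s)\bu\bu\T\right],\qquad A_j(s)=\int t^j\lambda(t)\phi(st)\,{\rm d}t .
\]
The functions $A_0$ and $A_2$ are positive, continuous and decreasing on $[0,\infty)$. With $\bar\bF$ in place of $\bF$, the bound (\ref{crlb}) becomes
\begin{align}\label{Tr}
T(r)=(p-1)T_\perp(r)+T_\parallel(r),\qquad T_\perp=\frac{r^2s}{NA_0(s)},\qquad T_\parallel=\frac{r^6s^3}{N\sigma_n^4A_2(s)}.
\end{align}
For $\sigma\le1$ we have $T(r)\asymp R^2\rho$. Note that $T(r)$ increases with $\sigma_e$, so the averaged information shows no benefit from perturbation.

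\section{Efficient Estimation via Recursive Bias Correction}
Fix $\eta\in(0,1)$. This section concerns the regime
\begin{align}\label{regime}
\sigma\le1,\qquad m\ge pN^\eta .
\end{align}

\subsection{The Estimator}
Let $K=\lceil1/\eta\rceil$. Fix a smooth, compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$, and define
\begin{align}\label{G}
G(t_0,\cdots,t_K)=\sum_{j=0}^K\frac{\Phi^{(j)}(t_0)}{j!}\prod_{l=1}^j\chi(t_l-t_0).
\end{align}
When its arguments are independent, accurate and unbiased estimates of $t$, this is a nearly unbiased estimate of $\Phi(t)$.

The measurements are split into $1+2\sum_{j=0}^{K-1}(K+1)^j$ consecutive blocks. All but two have size $\lfloor N/L\rfloor$. The two \emph{main} blocks share the remaining $(1-o(1))N$ measurements as equally as possible.

\emph{Step 1.} Let the pilot $\tilde\bv$ maximize $\sum_i\log\Phi(y_i\bh_i\T\bv)$ over $\mathbb R^p$, using one small block. Put $t_i=\bh_i\T\tilde\bv$ and
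\[
\omega_i=\frac{\phi(t_i)}{\Phi(t_i)\Phi(-t_i)}{\mathbf 1}\{|t_i|\le L\},\qquad \tilde\bF_\cB=\sum_{i\in\cB}\omega_i\phi(t_i)\bh_i\bh_i\T .
\]

\emph{Step 2.} Every estimate of level $0$ equals $\tilde\bv$. An estimate of level $k$ is formed from a fresh block $\cB$ and from $K+1$ estimates $\ba_0,\cdots,\ba_K$ of level $k-1$, by
\begin{align}\label{update}
\ba^+=\ba_1+\tilde\bF_\cB^{-1}\sum_{i\in\cB}\omega_i\bh_i\left[Y_i-G(\bh_i\T\ba_0,\cdots,\bh_i\T\ba_K)\right].
\end{align}
Each estimate of positive level is used only once, so the inputs are independent given the pilot. Compute two estimates $\hat\bv_1,\hat\bv_2$ of level $K$, using the main blocks for their last updates. Let $\bar\bv=(\hat\bv_1+\hat\bv_2)/2$.

\emph{Step 3.} Let $\Pi$ be the projection onto $[s(R)^{-2},s(2R)^{-2}]$, and let $g(q)=\sigma_n(1/q-\sigma_e^2)^{-1/2}$. Output
\begin{align}\label{est}
\hat\bw=\hat r\,\bar\bv/\|\bar\bv\|,\qquad \hat r=g\left(\Pi(\hat\bv_1\T\hat\bv_2)\right).
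\end{align}
If some step is undefined, output any point of $\cW$. For fixed $\eta$, the cost is one convex program and a bounded number of linear systems.

\subsection{Performance}
For $\bv\ne{\mathbf 0}$ with direction $\bu$, define
\[
\bS_\bv={\mathbf I}-\bu\bu\T+\frac{\bu\bu\T}{\|\bv\|},\qquad m_\bv=\frac N{\|\bv\|},\qquad \cI_\bv=\{i:|\bh_i\T\bv|\le L\}.
\]
We call $\bH$ \emph{regular}, with constant $C_0$, if the following hold for all $\bv$ with $1/2\le\|\bv\|\le4N^{1-\eta}/p$, all blocks $\cB$ and all index sets $I$.
\begin{itemize}
\item[(R1)] $C_0^{-1}m_\bv\bS_\bv^2\preceq\bF(\bv)\preceq C_0m_\bv\bS_\bv^2$, and $\frac N{|\cB|}\bF_\cB(\bv)$ lies between $(1\pm N^{-\eta/4})\bF(\bv)$.
\item[(R2)] $|\cI_\bv|\le C_0Lm_\bv$.
\item[(R3)] $\|\bH_I\|^2\le C_0(p+|I|L)$.
\end{itemize}

\begin{proposition}\label{prop:reg}
With probability tending to one, a Gaussian matrix is regular with an absolute constant $C_0$, and $\bF(\bv)$ lies between $(1\pm N^{-\eta/4})\bar\bF(\bv)$ for all $\bv$ in the above range, where $s=1/\|\bv\|$.
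\end{proposition}
\begin{proof}See Appendix \ref{app:reg}.\end{proof}

The next result shows that $\bar\bv$ attains the CRLB for every linear function of $\bv$.

\begin{proposition}\label{prop:lin}
Let $\bH$ be regular, assume (\ref{regime}), and let $\bw\in\cW$. Except for a set of pilots of negligible probability, the following hold conditionally on the pilot, uniformly in $\bw$ and $\bc\in\mathbb R^p$:
\begin{align}
\|\bc\T(\bar\bv-\bv)\|_{L^2}^2&\le(1+o(1))\,\bc\T\bF(\bv)^{-1}\bc,\label{second}\\
\|\bc\T(\hat\bv_j-\bv)\|_{L^4}^2&\le C\,\bc\T\bF(\bv)^{-1}\bc,\qquad j=1,2.\label{fourth}
\end{align}
\end{proposition}
\begin{proof}See Appendix \ref{app:lin}.\end{proof}

\begin{theorem}\label{thm:eff}
Let $\bH$ be any regular deterministic matrix. If (\ref{regime}) holds and $\rho\to0$, then the estimator (\ref{est}) satisfies, uniformly in $\bw\in\cW$,
\[
\E_{\mathbf y}\|\hat\bw-\bw\|^2\le(1+o(1))\,{\rm CRLB}(\bw),\qquad {\rm CRLB}(\bw)\asymp R^2\rho .
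\]
\end{theorem}
\begin{proof}See Appendix \ref{app:eff}.\end{proof}

\section{Performance Limits}
We now show that the estimator is asymptotically minimax, and that (\ref{regime}) cannot be relaxed much.

\begin{theorem}\label{thm:minimax}
Fix $\eta\in(0,1)$ and suppose that $p/\log N\to\infty$. There is a set of matrices, depending only on $N,p,\eta$, which contains a Gaussian matrix with probability tending to one, and on which the following hold for all $\sigma_e,\sigma_n,R$.
\begin{itemize}
\item[(a)] If $m\le p/(320\log N)$, then $\cR(\sigma_e)\ge(1-1/N)/4$.
\item[(b)] In all cases, $\cR(\sigma_e)\ge c\min\{1,\rho\}$.
\item[(c)] If (\ref{regime}) holds and $\rho\to0$, then
\[
R^2\,\cR(\sigma_e)=(1+o(1))\max_{\bw\in\cW}{\rm CRLB}(\bw)=(1+o(1))\max_{R\le r\le2R}T(r).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:minimax}.\end{proof}

Part (a) comes from \emph{blind directions}. These are unit vectors $\bu$ for which every $|\bh_i\T\bu|$ is at least about $p/N$. Along such a direction, weaker noise flips no sign, and the magnitude cannot be seen. The proof finds one within distance $p/N$ of any prescribed direction, with high probability. A perturbation slightly stronger than $p/N$ makes every direction informative. Any further perturbation only increases $\rho$.

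\subsection{The Optimal Perturbation}
\begin{corollary}\label{cor}
Let $p\to\infty$, $N=\lceil p^\mu\rceil$ and $\nu=p^{-\tau}$, with fixed $\mu>1$ and $\tau>0$. Each of the following holds with probability tending to one over a Gaussian matrix.
\begin{itemize}
\item[(i)] If $\mu<\tau+3/4$, then $\inf_{\sigma_e}\cR(\sigma_e)\ge c$.
\item[(ii)] If $\tau+3/4<\mu<\tau+1$, then $\cR(0)\ge1/4-o(1)$. In contrast, for every fixed $\delta>0$,
\[
p^{-\delta}\rho_*\le\inf_{\sigma_e}\cR(\sigma_e)\le p^\delta\rho_*,\qquad \rho_*=\frac{p^2}{N^2}+\frac{p^3}{(N\nu)^4}\to0 .
\]
The upper bound is achieved by $\sigma_e=pN^{\eta-1}$ for sufficiently small fixed $\eta>0$.
\item[(iii)] If $\mu>\tau+1$, then $\cR(0)\to0$ and $\inf_{\sigma_e}\cR(\sigma_e)=(1-o(1))\cR(0)$.
\end{itemize}
\end{corollary}
\begin{proof}
For each $\sigma_e$, either Theorem \ref{thm:minimax}(a) applies or $\rho\ge\rho_*/(320L)^3$. With part (b), this gives (i) and the lower bounds in (ii). For $\sigma_e=pN^{\eta-1}$ with small $\eta$, condition (\ref{regime}) holds in case (ii) and $\rho\le CN^{3\eta}\rho_*\to0$. Part (c) gives the upper bound.

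In case (iii), part (c) applies at $\sigma_e=0$ for small $\eta$. Since $\rho/\sigma$ increases with $\sigma$, part (b) gives $\cR(\sigma_e)\ge\cR(0)$ whenever $\sigma\ge C\nu$. For $\sigma\le C\nu$, part (c) applies, and $T(r)$ increases with $\sigma_e$.
\end{proof}

\subsection{An Example}
Take $\nu=1/p$ and $N=\lceil p^{1.9}\rceil$. Without perturbation, every estimator has worst-case MSE at least $(1/4-o(1))R^2$. With $\sigma_e=p^{-0.85}$, we have $m\asymp p^{1.05}$, and the estimator (\ref{est}) has MSE of order $p^{-0.45}R^2$. As the exponent of $\sigma_e$ decreases to $-0.9$, the exponent of the MSE approaches its best value $-0.6$. The helpful perturbation is much stronger than the additive noise: at $\sigma_e=p^{-0.85}$, the variance ratio is $\gamma\asymp p^{0.3}$.

\section{Further Discussion}
\subsection{Probability Analysis}
Let $\bv^*$ maximize $\sum_{i=1}^N\log\Phi(y_i\bh_i\T\bv)$ over $\mathbb R^p$. By \cite[Proposition 4]{ZWG}, the ML estimator of $\bw$ exists if and only if $\bv^*$ exists and $\sigma_e\|\bv^*\|<1$. The probability of this event is computed there for the scalar example. In high dimension it has a sharp threshold.

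\begin{theorem}\label{thm:ml}
Let $\bH$ be Gaussian, and let $\bw\in\cW$ be chosen independently of it. Assume (\ref{regime}) and $m=o(p^2)$. Then, in probability over $\bH$ and $\mathbf y$,
\[
\frac{\|\bv^*\|^2}{\|\bv\|^2}=1+(1+o(1))\,\kappa,\qquad \kappa=\frac{(1+s^2)\,p}{NsA_0(s)} .
\]
Hence the probability that the ML estimator of $\bw$ exists tends to $1$ if $\limsup\gamma\kappa<1$, and to $0$ if $\liminf\gamma\kappa>1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:ml}.\end{proof}

The proof justifies a second-order bias expansion, classical in fixed dimension \cite{CMcC}, in a range where the bias dominates the fluctuation. The logistic counterpart of this norm inflation is conjectured in \cite{CM}.

Suppose now that $N\le p/\nu$ and that Theorem \ref{thm:minimax}(c) applies. Then $\sigma/\nu\ge m/p\to\infty$, so $\gamma\kappa\ge cm/p\to\infty$. Also $\rho\ge m^3/p^4$, so $m=o(p^2)$. Thus the ML estimator exists with vanishing probability throughout this range, while (\ref{est}) attains the CRLB.

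\subsection{Scope of the Results}
The worst-case $\bw$ in (\ref{risk}) may depend on $\bH$, as is appropriate when one matrix must serve all signals. We claim no benefit from perturbation for a risk averaged over $\bH$, or for specially designed matrices. In the window $p/\log N\lesssim m\le pN^{o(1)}$ we have only the lower bound (b), and Corollary \ref{cor} omits the two boundary exponents. The number of blocks grows quickly as $\eta$ decreases, so the guarantees are asymptotic.

\section{Conclusion}
For a typical Gaussian sensing matrix, we determined when perturbation improves worst-case estimation from sign measurements, up to subpolynomial factors. The best perturbation just covers the blind directions of the matrix, and it lowers the required number of measurements from $p/\nu$ to $p+p^{3/4}/\nu$. In this regime the ML estimator typically does not exist, but recursive bias correction attains the CRLB and is asymptotically minimax.

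\appendix
\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}
For a $p\times k$ Gaussian matrix, each of the events $s_{\max}>\sqrt p+\sqrt k+t$ and, when $k\le p$, $s_{\min}<\sqrt p-\sqrt k-t$ has probability at most ${\rm e}^{-t^2/2}$ \cite{DS}. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values. Taking $t^2=6kL$ and a union bound over the at most $N^k$ sets of each size $k$ proves (R3).

Fix $\bv$ in the range, put $s=1/\|\bv\|$, and fix a unit vector $\bc$. Then $\bS_\bv^{-1}\bh_i=t_i\bu+\bz_i$, where $t_i=\bh_i\T\bv$ has density at most $s$, and $\bz_i$ is an independent standard Gaussian vector in $\bu^\perp$. The variables $Z_i=\lambda(t_i)(\bc\T\bS_\bv^{-1}\bh_i)^2$ therefore satisfy $\E Z_i^k\le C^kk!\,s$. Moreover,
\[
\bS_\bv^{-1}\bar\bF(\bv)\bS_\bv^{-1}=Ns\left[A_0(s)\bP+A_2(s)\bu\bu\T\right]
\]
has all its eigenvalues of order $m_\bv$.

Every block has $|\cB|s\ge pN^\eta/(8L)$. By Bernstein's inequality, $\sum_{i\in\cB}Z_i$ is within $N^{-\eta/3}|\cB|s$ of its mean, except with probability $2\exp(-cpN^{\eta/3}/L)$. By the Chernoff bound, at most $CLm_\bv$ indices have $|t_i|\le L+1$, except with probability $\exp(-cpN^\eta)$.

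These bounds permit a union bound over a $1/4$-net for $\bc$ and an $N^{-20}$-net for $\bv$, which together have at most $N^{Cp}$ points. Under (R3), both $\bF_\cB$ and $\bar\bF$ are $CN^4$-Lipschitz in $\bv$, while $\bar\bF\succeq cN^{-2}{\mathbf I}$. Passing to the nearest net point also changes each $t_i$ by less than $1$. This proves (R2), and shows that $\frac N{|\cB|}\bF_\cB$ lies between $(1\pm CN^{-\eta/3})\bar\bF$ for all $\bv$ and $\cB$. Summing over the blocks gives the remaining claims.\qed

\section{Proof of Proposition \ref{prop:lin}}\label{app:lin}
Put $\epsilon=\sqrt{p/m}\le N^{-\eta/2}$ and $\|\ba\|_\bv=\|\bS_\bv\ba\|$. By (\ref{regime}), the true parameter satisfies $1\le\|\bv\|\le2N^{1-\eta}/p$ and $m_\bv\asymp m$.

\begin{lemma}\label{lem:geo}
Let $\|\bv'-\bv\|_\bv\le1/4$, and let $\bX$ have columns $\bx_i=\bS_{\bv'}^{-1}\bh_i$, $i\in\cI_{\bv'}$.
\begin{itemize}
\item[(a)] $3/4\le\|\bv'\|/\|\bv\|\le5/4$, and $\|\cdot\|_{\bv'}\asymp\|\cdot\|_\bv$.
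\item[(b)] $\|\bx_i\|^2=\tO(p)$, $\|\bX\|^2=\tO(m)$, and for every $\ba$,
\begin{align}\label{key}
\sum_{i\in\cI_{\bv'}}\min\{1,|\bh_i\T\ba|\}\,\bx_i\bx_i\T=\tO\left(p+m\|\ba\|_{\bv'}\right).
\end{align}
\item[(c)] If $\|\bv'-\bv\|_\bv=\tO(\epsilon)$, then $\bF(\bv)\preceq(1+o(1))\bF(\bv')$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\|\bv'-\bv\|\le\|\bv\|/4$. The projections onto $\bv^\perp$ and $\bv'^\perp$ differ in norm by $\|\bP\bv'\|/\|\bv'\|\le1/(3\|\bv\|)$. Now use $\|\ba\|_\bv\asymp\|\bP\ba\|+\|\ba\|/\|\bv\|$ and its analogue for $\bv'$.

(b) The component of $\bx_i$ along $\bv'$ is $\bh_i\T\bv'$. For $I\subseteq\cI_{\bv'}$, (R3) thus gives $\|\bX_I\|^2\le\|\bH_I\|^2+|I|L^2=\tO(p+|I|)$. With (R2), this proves the first two bounds. For weights $e_i\in[0,1]$, it also gives
\[
\sum_ie_i\bx_i\bx_i\T=\int_0^1\sum_{i:e_i>t}\bx_i\bx_i\T\,{\rm d}t=\tO\Big(p+\sum_ie_i\Big).
\]
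For the weights in (\ref{key}), $\sum_ie_i\le|\cI_{\bv'}|^{1/2}\|\bX\|\|\ba\|_{\bv'}=\tO(m\|\ba\|_{\bv'})$.

(c) The terms of $\bF(\bv)$ outside $\cI_\bv$ are negligible, and $\lambda$ is bounded and Lipschitz. Applying (\ref{key}) at $\bv$ with $\ba=\bv'-\bv$ gives $\bF(\bv)-\bF(\bv')\preceq\tO(\epsilon)m\bS_\bv^2$. Now use (R1).
\end{proof}

Let $\psi_i(t)=\frac{\rm d}{{\rm d}t}\log\Phi(y_it)$. The standard expansions of Mills' ratio show that $|\psi_i(t)|\le C(1+|t|)$, that $\psi_i',\psi_i'',\psi_i'''$ are bounded, and that $\omega_i\le CL$. Also $-\psi_i'\ge c\lambda$. Indeed, $-(\log\Phi)''/\lambda$ is positive and continuous, and tends to $1$ at $+\infty$ and to $\infty$ at $-\infty$.

\begin{lemma}\label{lem:pilot}
Except with negligible probability, $\tilde\bv$ exists and $\|\tilde\bv-\bv\|_\bv=\tO(\epsilon)$. The same holds for $\bv^*$.
\end{lemma}
\begin{proof}
Consider the normalized score $\sum_i\psi_i(\bh_i\T\bv)\bS_\bv^{-1}\bh_i$. Except with negligible probability, $y_i={\rm sign}(\bh_i\T\bv)$ for all $i\notin\cI_\bv$, and those terms are then negligible. The other terms are independent and centered, with $|\psi_i|\le CL$. Hoeffding's inequality in each coordinate and Lemma \ref{lem:geo}(b) bound their sum by $\tO(\sqrt{pm})$, except with negligible probability.

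On the ball $\|\bv'-\bv\|_\bv\le1/4$, the negative Hessian is at least $c\bF_\cB(\bv')\succeq c(m/L)\bS_\bv^2$, where $\cB$ is the pilot block. Hence the log-likelihood is smaller on a sphere of radius $\tO(\epsilon)$ around $\bv$ than at $\bv$. By concavity, its maximizer lies inside that sphere.
\end{proof}

\begin{lemma}\label{lem:G}
If $\xi_0,\cdots,\xi_K$ are independent and centered, then for every $t$,
\[
|\E G(t+\xi_0,\cdots,t+\xi_K)-\Phi(t)|\le C\max_l\E|\xi_l|^{K+1}.
\]
\end{lemma}
\begin{proof}
Let $M=\max_l|\xi_l-\xi_0|$. Replacing $\chi$ by the identity changes $G$ only if $M>1$, and then by at most $CM^{K+1}$. After this replacement, the conditional mean given $\xi_0$ is $\sum_{j\le K}\Phi^{(j)}(t+\xi_0)(-\xi_0)^j/j!$. By Taylor's theorem, this differs from $\Phi(t)$ by at most $C|\xi_0|^{K+1}$.
\end{proof}

We now prove the proposition. Condition on a pilot as in Lemma \ref{lem:pilot}. Change coordinates by replacing $\bh_i$ with $\bx_i=\bS_{\tilde\bv}^{-1}\bh_i$ and every parameter vector $\ba$ with $\bS_{\tilde\bv}\ba$. The update (\ref{update}) and the claims (\ref{second}), (\ref{fourth}) keep their form. All sums below run over $i\in\cB\cap\cI_{\tilde\bv}$.

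In these coordinates, $\tilde\bv-\bv=\tO(\epsilon)$ and $\bc\T\bF(\bv)^{-1}\bc\asymp\|\bc\|^2/m$. The matrix $\tilde\bF_\cB$ differs negligibly from $\bF_\cB(\tilde\bv)$, so $\tilde\bF_\cB^{-1}=\tO(1/m)$. The matrix $\mathbf Q$ with columns $\omega_i\tilde\bF_\cB^{-1}\bx_i$ therefore has norm $\tO(m^{-1/2})$.

With $\pi_i=\Phi(\bx_i\T\bv)$, write (\ref{update}) as $\ba^+=U(\ba_0,\cdots,\ba_K)+\bze$, where
\begin{align*}
\bze&=\tilde\bF_\cB^{-1}\sum_i\omega_i\bx_i(Y_i-\pi_i),\\
U&=\ba_1-\tilde\bF_\cB^{-1}\sum_i\omega_i\bx_i\left[G(\bx_i\T\ba_0,\cdots,\bx_i\T\ba_K)-\pi_i\right].
\end{align*}

\emph{1) The derivative of $U$.} Its Jacobian with respect to $\ba_l$ is
\[
\partial_lU=\tilde\bF_\cB^{-1}\sum_i\omega_i\left[\phi(t_i){\mathbf 1}\{l=1\}-\partial_lG(\bx_i\T\ba_0,\cdots,\bx_i\T\ba_K)\right]\bx_i\bx_i\T .
\]
The first two derivatives of $G$ are bounded, and $\partial_lG(t,\cdots,t)=\phi(t){\mathbf 1}\{l=1\}$. The bracket is thus at most $C\sum_{l'}\min\{1,|\bx_i\T(\ba_{l'}-\tilde\bv)|\}$ in absolute value. By Lemma \ref{lem:geo}(b),
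\begin{align}\label{jac}
\partial_lU=\tO(\epsilon^2+d),\qquad d=\min\Big\{1,\sum_{l'}\|\ba_{l'}-\tilde\bv\|\Big\}.
\end{align}

\emph{2) Fluctuations.} For a function $f$ of the bits outside the pilot block, let $D_jf$ be its change when bit $j$ is flipped. Let $Df$ be the matrix with columns $D_jf$. For scalar $f$ and $q\ge2$, the moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM} gives
\begin{align}\label{ES}
\|f-\E f\|_{L^q}\le C\sqrt q\,\|Df\|_{L^q}.
\end{align}

We claim that every estimate $\ba$ of level at most $K$ satisfies $D\ba=\tO(m^{-1/2})$, for all values of the bits. This is trivial at level $0$. Suppose that it holds for $\ba_0,\cdots,\ba_K$. A Taylor expansion of $G$ gives
\[
DU=\sum_l\partial_lU\,D\ba_l-{\mathbf Q}{\mathbf W},\qquad |W_{ij}|\le C\sum_l(\bx_i\T D_j\ba_l)^2 .
\]
The absolute row sums of $\mathbf W$ are at most $C\sum_l\|\bx_i\|^2\|D\ba_l\|^2=\tO(\epsilon^2)$. Its absolute column sums are at most $C\sum_l\|\bX\|^2\|D\ba_l\|^2=\tO(1)$. Schur's test gives $\|{\mathbf W}\|=\tO(\epsilon)$, and so
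\begin{align}\label{DU}
DU=\tO\left((\epsilon+d)\,m^{-1/2}\right).
\end{align}
Since $d\le1$ and $\|D\bze\|=\|{\mathbf Q}\|$, the claim follows by induction over the $K$ levels.

By (\ref{ES}), the centered part $\bxi=\ba-\E\ba$ of any estimate satisfies $\|\bc\T\bxi\|_{L^q}=\tO(\|\bc\|m^{-1/2})$. Consequently,
\begin{align}\label{deloc}
\|\bxi\|_{L^q}=\tO(\epsilon),\qquad \|\bx_i\T\bxi\|_{L^q}=\tO(\epsilon)\quad(i\in\cI_{\tilde\bv}).
\end{align}

\emph{3) Bias.} We claim that an estimate of level $k\le K$ has bias $\tO(\epsilon^{k+1})$. This holds at level $0$. For the induction step, write $\ba_l=\bv+{\mathbf b}_l+\bxi_l$, with deterministic ${\mathbf b}_l=\tO(\epsilon^k)$ and independent centered $\bxi_l$.

Integrate (\ref{jac}) along the segment from $(\bv+\bxi_l)_l$ to $(\ba_l)_l$. At each point of the segment $\E d=\tO(\epsilon)$, by (\ref{deloc}). Hence
\[
\E U(\ba_0,\cdots,\ba_K)-\E U(\bv+\bxi_0,\cdots,\bv+\bxi_K)=\tO(\epsilon^{k+1}).
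\]
By Lemma \ref{lem:G} and (\ref{deloc}), each bracket in $U(\bv+\bxi_0,\cdots,\bv+\bxi_K)$ has mean $\tO(\epsilon^{K+1})$. Since $\|{\mathbf Q}\||\cI_{\tilde\bv}|^{1/2}=\tO(1)$,
\[
\E U(\bv+\bxi_0,\cdots,\bv+\bxi_K)=\bv+\tO(\epsilon^{K+1}).
\]
As $\E\bze={\mathbf 0}$, the claim follows.

\emph{4) The last level.} We have $\epsilon^K\le N^{-1/2}\le m^{-1/2}$. Also $\|d\|_{L^4}=\tO(\epsilon)$, by (\ref{deloc}) and the bias bound. Combining the bias bound with (\ref{ES}) and (\ref{DU}) gives
\begin{align}\label{linear}
\|\bc\T(\hat\bv_j-\bv-\bze_j)\|_{L^4}=\tO(\epsilon\|\bc\|m^{-1/2}),
\end{align}
where $\bze_j$ is the term $\bze$ of the $j$th main block.

On $\cI_{\tilde\bv}$ we have $\omega_i^2\Phi(t_i)\Phi(-t_i)=\omega_i\phi(t_i)$. So (\ref{key}) gives
\[
\sum_i\omega_i^2\pi_i(1-\pi_i)\bx_i\bx_i\T=\tilde\bF_\cB+\tO(\epsilon m).
\]
By (R1) and Lemma \ref{lem:geo}(c), ${\rm Cov}(\bze_j)\preceq(2+o(1))\bF(\bv)^{-1}$. The vectors $\bze_1,\bze_2$ are independent and centered, so (\ref{linear}) yields (\ref{second}).

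Finally, each independent summand of $\bc\T\bze_j$ is bounded by $\tO(\epsilon\|\bc\|m^{-1/2})$. Hence $\E(\bc\T\bze_j)^4\le C\|\bc\|^4/m^2$, and (\ref{fourth}) follows from (\ref{linear}).\qed

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}
Write $\bF=\bF(\bv)$, $V_\perp=\tr(\bP\bF^{-1})$ and $V_\parallel=\bu\T\bF^{-1}\bu$. By (R1), $V_\perp\asymp p/m$ and $V_\parallel\asymp1/(s^2m)$. So (\ref{crlb}) gives ${\rm CRLB}(\bw)\asymp R^2\rho$.

The loss is at most $16R^2$, and $\rho\ge1/m\ge1/N$. Events of probability $o(1/m)$ may therefore be discarded. In particular, we condition on a pilot as in Proposition \ref{prop:lin}. Put $\bDe_j=\hat\bv_j-\bv$ and $\bar\bDe=\bar\bv-\bv$.

\emph{Magnitude.} Let $q=\|\bv\|^2$ and $\hat q=\hat\bv_1\T\hat\bv_2$. Then $\hat q-q=2\bv\T\bar\bDe+\bDe_1\T\bDe_2$. Apply (\ref{fourth}) first given $\bDe_2$, and then to $\bDe_2$ in an eigenbasis of $\bF$. This gives
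\[
\|\bDe_1\T\bDe_2\|_{L^4}^2\le C\,\tr\,\bF^{-2}\le C\frac{p+s^{-4}}{m^2}=o(\bv\T\bF^{-1}\bv).
\]
We have $g(q)=r$ and $g'(q)=r^3s^4/(2\sigma_n^2)=rs^2(1+\gamma)/2$. Hence $Z=g'(q)|\hat q-q|$ satisfies
\[
\|Z\|_{L^2}^2\le(1+o(1))\,r^2s^2(1+\gamma)^2V_\parallel,\qquad \|Z\|_{L^4}^2\le CR^2\rho .
\]
The logarithm of $r^3s(r)^4$ is $3/R$-Lipschitz on $[R,2R]$. The mean value theorem thus gives $|\hat r-r|\le Z\exp(3|\hat r-r|/R)$. It follows that $|\hat r-r|\le CZ$, and then that $|\hat r-r|\le Z+CZ^2/R$. Since $\rho\to0$,
\begin{align}\label{mag}
\E(\hat r-r)^2\le r^2s^2(1+\gamma)^2V_\parallel+o(R^2\rho).
\end{align}

\emph{Direction.} Write $s\bar\bv=(1+\alpha)\bu+\bth$ with $\bth\perp\bu$, and let $\hat\bu=\bar\bv/\|\bar\bv\|$. Proposition \ref{prop:lin} gives
\[
\|\alpha\|_{L^4}^2\le C/m,\qquad \|\bth\|_{L^2}^2\le(1+o(1))s^2V_\perp,\qquad \|\bth\|_{L^4}^2\le C\rho .
\]
The event $|\alpha|>1/2$ has probability $O(m^{-2})$ and is discarded. Otherwise $\|\hat\bu-\bu\|\le\|\bth\|(1+2|\alpha|)$. Now use the identity
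\[
\|\hat\bw-\bw\|^2=(\hat r-r)^2+r\hat r\,\|\hat\bu-\bu\|^2 .
\]
By H\"older's inequality and (\ref{mag}), the last term contributes at most $r^2s^2V_\perp+o(R^2\rho)$. Adding (\ref{mag}) and comparing with (\ref{crlb}) completes the proof.\qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
We intersect three events: the event of Proposition \ref{prop:reg}, the event that $p/2\le\|\bh_i\|^2\le2p$ for all $i$, and the event constructed in (a) below. The second has probability tending to one because $p/L\to\infty$.

(a) Write $\bh_i=(g_i,\bz_i)$ with $\bz_i\in\mathbb R^{p-1}$. Put $b=p/(20N)$, $b'=b/(4\sqrt L)$ and $I=\{i:|g_i|\le b\}$. With probability tending to one, $|I|\le p/9$ and the matrix $[\bz_i]_{i\in I}$ has least singular value at least $\sqrt p/3$. The least-norm solution $\bth$ of
\[
\bz_i\T\bth=b'\,{\rm sign}(g_i),\qquad i\in I,
\]
then has $\|\bth\|\le b'$. Given the $g_i$, the vectors $\bz_i$ with $i\notin I$ are independent of $\bth$. All of them satisfy $|\bz_i\T\bth|\le2b'\sqrt L=b/2$, except with probability $2/N$. So the unit vector $\bu$ proportional to $(1,\bth)$ satisfies
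\[
\min_i|\bh_i\T\bu|\ge\frac{b'}2=\frac p{160N\sqrt L}.
\]
If $m\le p/(320L)$, this is at least $2\sigma\sqrt L$. Under both $\bw=R\bu$ and $\bw=2R\bu$, we then observe ${\mathbf y}={\rm sign}(\bH\T\bu)$ with probability at least $1-1/N$. On this observation, the two squared errors of any estimator average at least $R^2/4$. This proves (a).

(b) We use the van Trees argument \cite{GL}. Let $\bu$ be uniform on the sphere. Independently, let $r$ have the squared-cosine density $f_0$ on an interval of length $\ell$ in $[R,2R]$, so that $\E(f_0'/f_0)^2=4\pi^2/\ell^2$.

For constants $\alpha,\beta>0$, put ${\mathbf M}=\alpha\bP+\beta\bu\bu\T$ and $T_0=(p-1)\alpha+\beta$. Let $f$ be the joint density of $(\bw,{\mathbf y})$. Since ${\rm div}(\bu\bu\T)=(p-1)\bu/r$,
\[
{\mathbf V}:=\frac{{\rm div}_\bw({\mathbf M}f)}f={\mathbf M}\nabla_\bw\log\Pr({\mathbf y};\bw)+\left(\beta\frac{f_0'(r)}{f_0(r)}-\alpha\frac{p-1}r\right)\bu .
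\]
Integration by parts gives $\E(\hat\bw-\bw)\T{\mathbf V}=T_0$. The two terms of $\mathbf V$ are orthogonal in $L^2$. By the Cauchy--Schwarz inequality,
\begin{align}\label{vT}
R^2\,\cR(\sigma_e)\ge\frac{T_0^2}{\E\,\tr({\mathbf M}{\mathbf J}{\mathbf M})+4\pi^2T_0^2/\ell^2},
\end{align}
where
\[
\tr({\mathbf M}{\mathbf J}{\mathbf M})=\frac1{r^2s^2}\left[\alpha^2\,\tr(\bP\bF)+\frac{\beta^2}{(1+\gamma)^2}\bu\T\bF\bu\right].
\]
Because $\|\bh_i\|^2\asymp p$, the variable $\bh_i\T\bu$ has a density bounded by $C$. So $\E\,\tr(\bP\bF)\le CNp\sigma$ and $\E\,\bu\T\bF\bu\le CN\sigma^3$.

Take $\ell=R$, $\alpha=R^2\sigma/N$ and $\beta=R^2\sigma^3/(N\nu^4)$. Then $T_0\asymp R^2\rho$ and $\E\,\tr({\mathbf M}{\mathbf J}{\mathbf M})\le CT_0$. Now (\ref{vT}) gives (b).

(c) By Proposition \ref{prop:reg}, ${\mathbf J}(\bw)^{-1}$ lies between $(1\pm o(1))(T_\perp\bP+T_\parallel\bu\bu\T)$, uniformly on $\cW$. In particular ${\rm CRLB}(\bw)=(1+o(1))T(r)$, and Theorem \ref{thm:eff} gives the upper bound.

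For the lower bound, let $r_*$ maximize $T$. Use (\ref{vT}) with $\alpha=T_\perp(r_*)$, $\beta=T_\parallel(r_*)$ and an interval of length $\ell=R\rho^{1/4}$ containing $r_*$. By (\ref{Tr}), $T_\perp$ and $T_\parallel$ vary by factors $1+o(1)$ on this interval. Hence $\E\,\tr({\mathbf M}{\mathbf J}{\mathbf M})=(1+o(1))T_0$. Since $T_0/\ell^2=O(\sqrt\rho)$, the right side of (\ref{vT}) is $(1-o(1))T(r_*)$.\qed

\section{Proof of Theorem \ref{thm:ml}}\label{app:ml}
All bounds in this proof hold in probability. By Proposition \ref{prop:reg}, we may use (R1)--(R3). Put $t_i=\bh_i\T\bv$, $\bz_i=\bP\bh_i$ and $\bx_i=t_i\bu+\bz_i$. Write $\bv^*=(1+\alpha)\bv+\bth$ with $\bth\perp\bu$, and $d_i=\alpha t_i+\bz_i\T\bth$. By Lemma \ref{lem:pilot}, $|\alpha|+\|\bth\|=\tO(\epsilon)$. Since $p^2\ge m\ge N^\eta$ eventually, both $\tO(\epsilon)$ and $\tO(p^{-1/2})$ tend to zero. The score equation is $\sum_i\psi_i(t_i+d_i)\bx_i={\mathbf 0}$.

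\emph{1) Terms outside $\cI_\bv$.} All of these have $y_i={\rm sign}(t_i)$. They are negligible unless $i\in I=\{i\notin\cI_\bv:|\bz_i\T\bth|\ge|t_i|/4\}$. By (R3),
\[
|I|L^2/16\le\sum_{i\in I}(\bz_i\T\bth)^2\le C_0(p+|I|L)\|\bth\|^2 .
\]
Hence $|I|L\le p$, and the middle sum is $O(p\|\bth\|^2)$. On $I$, both $|t_i|$ and $|\psi_i(t_i+d_i)|$ are at most $C|\bz_i\T\bth|$. So $[\bx_i]_{i\in I}$ has norm $O(\sqrt p)$, and these terms total $O(p\|\bth\|)$. With all further sums over $\cI_\bv$, we obtain
\begin{align}\label{score}
\sum_i\psi_i(t_i+d_i)\bx_i=\tO(\epsilon p).
\end{align}

\emph{2) Concentration.} The $\bz_i$ are standard Gaussian in $\bu^\perp$ and independent of all $(t_j,y_j)$. Let $f_i=f(t_i,y_i)$ and $g_i=g(t_i,y_i)$ be $\tO(1)$ for $|t_i|\le L$. Then
\begin{gather*}
\sum_if_i=N\E[f_1{\mathbf 1}\{|t_1|\le L\}]+\tO(\sqrt m),\qquad \sum_if_i\bz_i=\tO(\sqrt{pm}),\\
\Big(\sum_if_i\bz_i\Big)\T\Big(\sum_ig_i\bz_i\Big)=(p-1)\sum_if_ig_i+\tO(m\sqrt p),\\
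\sum_if_i(\bz_i\bz_i\T-\bP)=\tO(\sqrt{pm}).
\end{gather*}
The first three follow from Chebyshev's inequality, and the last from Bernstein's inequality on a $1/4$-net. For the functions used below, removing the indicator has a negligible effect.

Write $\psi_i,\psi_i',\psi_i''$ for the values at $t_i$. Then $\E[\psi_i|t_i]=0$ and $\E[\psi_i^2|t_i]=-\E[\psi_i'|t_i]=\lambda(t_i)$. For $j=0,2$, put $n_j=N\E[t_1^j\lambda(t_1)]=NsA_j(s)\asymp m$.

\emph{3) The component orthogonal to $\bu$.} We have $\psi_i(t_i+d_i)=\psi_i+(\psi_i'+e_i)d_i$ with $|e_i|\le C\min\{1,|d_i|\}$. By (\ref{key}), the terms $e_id_i\bx_i$ total $\tO(m\epsilon^2)$. Projecting (\ref{score}) onto $\bu^\perp$ therefore gives
\begin{align}\label{theta}
\bth=\frac1{n_0}\sum_i\psi_i\bz_i+\tO(\epsilon^2),\qquad \|\bth\|^2=(1+o(1))\frac p{n_0}.
\end{align}

\emph{4) The component along $\bu$.} Expand to second order. By (\ref{key}), the remainder is at most $CL\sum_i\min\{1,|d_i|\}d_i^2=\tO(\epsilon p)$. Thus
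\[
\sum_it_i\psi_i+\alpha\sum_it_i^2\psi_i'+\bth\T\sum_it_i\psi_i'\bz_i+\frac12\sum_it_i\psi_i''d_i^2=o(p).
\]
The first sum is centered with variance $O(m)$, so it is $o(p)$. The second term is $-(1+o(1))n_2\alpha$. The parts of the last term that contain $\alpha$ are $o(m)|\alpha|$. By (\ref{theta}), the remaining terms equal
\[
\frac{pN}{n_0}\,\E\left[t_1\left(\psi_1\psi_1'+\tfrac12\psi_1''\right)\right]+o(p).
\]
Differentiating the identity $\psi'+\psi^2=-t\psi$ gives $2\psi\psi'+\psi''=-\psi-t\psi'$, whose conditional mean is $t\lambda(t)$. The last display is therefore $pn_2/(2n_0)+o(p)$, and $\alpha=(1+o(1))p/(2n_0)$. Consequently,
\[
\frac{\|\bv^*\|^2}{\|\bv\|^2}=(1+\alpha)^2+s^2\|\bth\|^2=1+(1+o(1))\kappa .
\]
Since $\sigma_e^2\|\bv\|^2=\gamma/(1+\gamma)$, the condition $\sigma_e\|\bv^*\|<1$ is equivalent to $(1+o(1))\gamma\kappa<1$.\qed

\end{document}
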